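# RANDOM-EDGE Can Take $(n!)^{1-o(1)}$ Pivots on P-Matrix Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every sufficiently large $n$ we construct a linear complementarity problem with an $n\times n$ P-matrix on which RANDOM-EDGE, from almost every starting vertex, needs at least $(c_0n/\ln^2 n)^n$ pivots with high probability. Here $c_0>0$ is an absolute constant. The previous lower bound, due to Morris, was $\frac{n-1}{2}!=n^{(1/2+o(1))n}$. Since the expected number of pivots is always $O((n-1)!)$, its worst-case value is $n^{(1-o(1))n}$.

## 1 Introduction and terminology

The *linear complementarity problem* (LCP) with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for $w,z\ge0$ with $w-Mz=q$ and $w^Tz=0$. By a theorem of Samelson, Thrall and Wesler [10], there is exactly one solution for each $q$ precisely when $M$ is a *P-matrix*, that is, when its principal minors are all positive. Stickney and Watson [11] associated with such a problem an orientation of the $n$-cube whose only sink represents the solution. The algorithm RANDOM-EDGE looks for the sink by repeatedly following a uniformly chosen outgoing edge.

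Let $W(n)$ be the largest expected number of pivots of RANDOM-EDGE, over all nondegenerate P-matrix LCPs of order $n$ and all starting vertices. The orientation can have directed cycles, and Morris showed that they can make $W(n)$ far larger than the number of vertices.

THEOREM **1.1** [9] *For odd $n\geq3$, $W(n)\ge\frac{n-1}{2}!$.*

Foniok, Fukuda, Gärtner and Lüthi [4] proved that least-index rules solve Morris's examples in $O(n^2)$ pivots, and they recorded the general bound $W(n)\le(n+1)n^n$. Gärtner and Thomas [6] obtained $O(n^{n+1})$ as a case of their bound in terms of niceness. Both upper bounds hold for all *unique sink orientations* [12], the orientations in which each face has exactly one sink. To our knowledge, Theorem 1.1 has remained the largest published lower bound even for that wider class. The later lower bounds for RANDOM-EDGE in [8], [7] and [5] concern acyclic orientations and linear programs, where no vertex is visited twice. The recent query lower bound of [1] applies to all algorithms on abstract orientations, but it is only quasipolynomial.

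These results place $W(n)$ between $n^{(1/2+o(1))n}$ and $n^{(1+o(1))n}$. We show that the larger exponent is correct. For an absolute constant $c_0>0$ and all sufficiently large $n$,
$$\frac12\left(\frac{c_0\,n}{\ln^2n}\right)^n\le W(n)<11\,(n-1)!.$$
The upper bound is an elementary refinement of the one in [4]. Our main result is the lower bound, Theorem 5.6, which is the square of Morris's bound up to a factor $n^{o(n)}$. It holds with high probability from every vertex at distance at least $c_1n/\ln n$ from the sink, where $c_1$ is another constant. The data are integers of polynomial size.

In Morris's examples the walk must win about $n/2$ consecutive contests between one edge leading toward the sink and many edges leading away. We keep this principle, but arrange that almost all $n$ coordinates have to be corrected in a prescribed order. A small set of control coordinates undoes the corrections unless they are made very quickly.

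We use chains that change state slowly in one direction and quickly in the other. This idea appears in the cycle gadgets of Friedmann, Hansen and Zwick [5]. Our long chain imitates a single coordinate with many values, in the spirit of the reductions in [3]. We analyze the walk in continuous time, as Balogh and Pemantle [2] did for the Klee–Minty cube.

## 2 P-cubes and chains

Let $M$ be a P-matrix. To each $u\in\{0,1\}^n$ belongs a unique *basic solution* of $w-Mz=q$, in which $w_i=0$ if $u_i=1$ and $z_i=0$ if $u_i=0$. The other member of the pair $w_i,z_i$ is the $i$th *basic variable*. The problem is *nondegenerate* if no basic variable vanishes at any $u$.

DEFINITION **2.1** *The P-cube of a nondegenerate problem $(M,q)$ is the orientation of the $n$-cube in which the edge in coordinate $i$ leaves $u$ exactly when the $i$th basic variable at $u$ is negative. A pivot is a move along an outgoing edge.*

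A P-cube is a unique sink orientation. Moreover, a vertex at Hamming distance $k$ from the sink is joined to the sink by a directed path of length $k$ [11]. The latter property holds in every unique sink orientation (see [4], Lemma 3.2).

We call coordinate $i$ *on* if $u_i=1$ and *off* otherwise. Our matrices have unit diagonal, and we describe them through the vector
$$v=z-w=-q-(M-I)z.$$
The basic solution at $u$ is determined by the equations
$$z_i=u_iv_i\quad\text{for all } i. \tag{1}$$
A pivot can switch an off coordinate on exactly when $v_i>0$. It can switch an on coordinate off exactly when $v_i<0$.

A *chain* of length $r$ with *input* $\xi$ consists of coordinates $0,\dots,r-1$ for which
$$v_i=\xi+i\varepsilon-\sum_{h<i}z_h .$$
Here $\varepsilon\geq0$, and $\xi$ is an affine function of the $z$-variables outside the chain. The chain is *active* if one of its coordinates is on. The least such coordinate is its *front*.

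LEMMA **2.2** *Suppose that (1) holds.*

1. *In an active chain with front $\varphi$, we have $z_\varphi=\xi+\varphi\varepsilon$. The other $z$-variables are nonnegative and have sum at most $r\varepsilon$.*
2. *If $\varepsilon>0$ and $\xi>0$, every off coordinate of the chain can be switched on, and no coordinate can be switched off.*
3. *If $\varepsilon>0$ and $\xi<-r\varepsilon$, the front can be switched off, and every off coordinate beyond the front can be switched on. There are no other pivots in the chain. In particular, an inactive chain has none.*

*In cases 2 and 3, no $v_i$ of the chain is zero.*

**Proof** If no coordinate before $i$ is on, then $v_i=\xi+i\varepsilon$. Otherwise let $i'$ be the last on coordinate before $i$. The equation $z_{i'}=v_{i'}$ says that $\sum_{h\le i'}z_h=\xi+i'\varepsilon$, so $v_i=(i-i')\varepsilon$. All the assertions follow from these two formulas. ∎

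## 3 The algorithm RANDOM-EDGE

ALGORITHM **3.1** *While the current vertex is not the sink, choose one of its outgoing edges uniformly at random and move along it.*

PROPOSITION **3.2** *On a unique sink orientation of the $n$-cube, the expected number of pivots of RANDOM-EDGE from any vertex is less than $11\,(n-1)!$.*

**Proof** Put $t_0=1$ and $t_j=1+j(1+t_{j-1})$. Then $t_j/j!=\sum_{i=0}^j(i+1)/i!<2e$. Give each vertex at distance $k$ from the sink the potential $t_{n-k}+\dots+t_{n-1}$, which is zero for $k=0$.

Let $k\ge1$ and $j=n-k$. A vertex at distance $k$ has $p\ge1$ outgoing edges toward the sink, each lowering the potential by $t_j$. It has $r\le j$ other outgoing edges, each raising the potential by $t_{j-1}$. For $j\geq1$ we have $p(t_j-1)\ge r(1+t_{j-1})$, so the expected change of the potential is at most $-1$. The same is clear for $j=0$. Hence the expected number of pivots is at most $\sum_{j<n}t_j<4e\,(n-1)!$. ∎

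## 4 A sequence of examples with one long chain

We fix the following absolute constants, making no attempt to optimize them:
$$R=10^6,\quad \gamma=10^{-5},\quad T=10^{20},\quad \Lambda=60R,\quad \kappa=\frac{\gamma^2}{4\Lambda^2(2R+1)T}.$$
From now on $n$ is sufficiently large. Let $m$ be the power of two with $n/(2\ln n)<m\le n/\ln n$, and put
$$\ell=n-(2R+1)m,\qquad b=\left\lfloor\frac{\kappa m}{10\ln n}\right\rfloor,\qquad J=\lceil\ell/b\rceil,\qquad\varepsilon=n^{-4}.$$
Thus $b=\Theta(n/\ln^2n)$ and $J=\Theta(\ln^2n)$.

Choose sets $K_0,\dots,K_{J-1}\subset\{1,\dots,2m\}$ of size $m$, any two of which have exactly $m/2$ elements in common. Distinct linear hyperplanes of a vector space over $\mathbb F_2$ with $2m$ elements will do.

The $n$ coordinates are of three kinds.

- The *long chain* has length $\ell$ and input $x$. Its variables are $z_0,\dots,z_{\ell-1}$, and its coordinate $i$ belongs to *block* $j(i)=\lfloor i/b\rfloor$.
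- There are $2m$ *short chains*, each of length $R$. The $k$th has input $x_k$, and $Z_k$ denotes the sum of its $z$-variables.
- There are $m$ *alarm coordinates*, each with $v$-value $y$. The sum of their $z$-variables is $Z_A$.

The $(2R+1)m$ coordinates outside the long chain are the *control coordinates*. We complete the definition of $(M,q)$ by setting
$$
\begin{aligned}
x&=-1+\frac{1200}{m}Z_A,\\
x_k&=-1-\frac98\sum_{i<\ell:\ k\in K_{j(i)}}z_i,\\
y&=-\frac65-\frac98\sum_{i<\ell}z_i-\frac1m\sum_{k=1}^{2m}Z_k .
\end{aligned}\tag{2}
$$
No $v$-value involves the $z$-variable of its own coordinate, so $M$ has unit diagonal. Also $q>0$.

For a vertex $u$, let $C$ be the set of active short chains and let $\mu m$ be the number of alarm coordinates that are on. Put
$$c=|C|/m,\qquad g=1200\mu .$$
Let $\Omega$ be the set of vertices at which the long chain is active. For $u\in\Omega$, write $\varphi$ for the front of the long chain, which we call simply *the front*. With $j=j(\varphi)$, put
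$$a=|C\setminus K_j|/m,\qquad d=|K_j\setminus C|/m .$$
Then $a,d\in[0,1]$ and $c=1+a-d$.

Suppose that (1) holds at $u\in\Omega$. Substituting part 1 of Lemma 2.2 into (2) gives
$$
x=-1+gy,\qquad x_k=-1-\tfrac98x\,\mathbf 1_{k\in K_j}+O(n\varepsilon),\qquad y=c-\tfrac65-\tfrac98dx+O(n\varepsilon). \tag{3}
$$
The implied constants are absolute. In the last equation, the long chain contributes $-\frac98x$ and the short chains contribute $c+\frac98(1-d)x$, up to the stated error. For $u\notin\Omega$, the same equations hold with the terms in $x$ deleted from the last two.

LEMMA **4.1** *$M$ is a P-matrix.*

**Proof** Let $M(\tau)$ be the matrix obtained by replacing $1200$ in (2) with $\tau\in[0,1200]$. List the long chain first, then the short chains, then the alarm coordinates. In this order $M(0)$ is lower triangular with unit diagonal. By continuity, it suffices to prove that every principal submatrix of every $M(\tau)$ is nonsingular.

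Let $u$ be the indicator vector of the index set of such a submatrix. A null vector, extended by zeros, solves (1) with all constant terms deleted, including the multiples of $\varepsilon$. The calculation leading to (3) then gives $x=\tau\mu y$. It also gives $y=-\frac98dx$ if $u\in\Omega$, and $y=0$ otherwise. In either case $x=0$. Hence the $z$-variables vanish in the long chain, then in the short chains, and finally in the alarm coordinates. ∎

LEMMA **4.2** *The problem $(M,q)$ is nondegenerate and its sink is $0$. At every vertex, part 2 or part 3 of Lemma 2.2 applies to each chain. At a vertex of $\Omega$ with front in block $j$:*

1. *$x>0$ if and only if $g(c-\frac65)>1$;*
2. *$x_k<0$ for $k\notin K_j$, while for $k\in K_j$ we have $x_k>0$ if and only if $9g(a-\frac15)<1$;*
3. *$y>0$ if and only if $a+\frac d8>\frac15$.*

**Proof** Let $u\in\Omega$ and put $\Delta=1+\frac98gd\in[1,1351]$. Solving (3), we find that up to errors $O(n^{-3})$,
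$$x=\frac{g(c-\frac65)-1}{\Delta},\qquad y=\frac{a+\frac d8-\frac15}{\Delta},\qquad 
x_k=\begin{cases}\dfrac{1-9g(a-\frac15)}{8\Delta}&k\in K_j,\\[2mm] -1&k\notin K_j.\end{cases}$$
Both $m^2g(c-\frac65)$ and $9m^2g(a-\frac15)$ are integers divisible by $3$, whereas $m^2$ is not. The integer $40m(a+\frac d8-\frac15)$ is not divisible by $5$. Thus all the displayed values have absolute value at least $10^{-5}m^{-2}$. This exceeds the errors plus $n\varepsilon$, which proves the assertions for $u\in\Omega$.

For $u\notin\Omega$ we have $x_k=-1$, $y=c-\frac65$ and $x=g(c-\frac65)-1$, with errors of the same order. These values are bounded away from zero in the same way, since $5m(c-\frac65)$ is not divisible by $5$. Finally, $q>0$ makes $0$ the sink. ∎

We call $u\in\Omega$ a *reset vertex* if $x>0$. The front can move to a smaller index only at a reset vertex. We call $u\in\Omega$ *ready* if
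$$a+d+\mu\le\gamma .$$
Lemmas 2.2 and 4.2 have the following consequence.

LEMMA **4.3** *If $u\in\Omega$ and $a\le\frac1{20}$, then $x<0$, $y<0$, and $x_k>0$ for all $k\in K_j$. No pivot in a control coordinate at $u$ increases $a$, $d$ or $\mu$. In particular, a walk at a ready vertex stays ready until the front leaves its block, which it can do only by entering a later block or by making the long chain inactive.* ∎

The proof of the lower bound follows this outline. If the front lingers in block $j$, the set $C$ approaches $K_j$ and the walk becomes ready. When the front then enters another block, new short chains become active much faster than the old ones become inactive. The surplus sets off the alarm, and the resulting visits to reset vertices switch many coordinates of the long chain back on. To avoid this, the walk has to cross one block after another without becoming ready. Each such crossing has probability at most $(O(1)/b)^b$.

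## 5 The length of the walk on the examples

Let $N(u)$ be the number of off coordinates in the long chain. On $\Omega$ we have $\varphi\le N\le\ell-1$, and exactly $N-\varphi$ off coordinates lie beyond the front. At the sink, $N=\ell$.

We define a continuous-time walk $(X_s)_{s\ge0}$ on $\Omega$. It is driven by independent Poisson clocks of rate one: a clock for each coordinate, and one more called the *advance clock*.

- When the clock of a control coordinate rings, that coordinate is changed if the change is a pivot.
- When the clock of a coordinate of the long chain rings, that coordinate is switched on if this is a pivot.
- When the advance clock rings, the front is switched off if this is a pivot that stays in $\Omega$.

Every pivot within $\Omega$ occurs at rate one. Therefore, until $N$ first equals $\ell-1$, the successive vertices of the walk form a run of RANDOM-EDGE. We write $N_s=N(X_s)$. This quantity changes in steps of $\pm1$ and increases only when the advance clock rings. Unless stated otherwise, the estimates below hold for every starting vertex in $\Omega$.

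For a function $V$ of the control coordinates, define its *drift* $DV(u)$ as the sum of $V(u')-V(u)$ over all pivots $u\to u'$ in control coordinates. The first lemma is a standard martingale estimate.

LEMMA **5.1** *Suppose that $V$ depends only on the control coordinates and changes by at most $\Lambda$ in a pivot. With probability at least $1-2e^{-\kappa m}$,*
$$\Big|V(X_s)-V(X_0)-\int_0^sDV(X_t)\,dt\Big|\le\gamma m\qquad\text{for all } s\le T.$$
*This remains true conditionally on all the ringing times of the advance clock.*

**Proof** Condition on the advance clock. The other clocks remain independent Poisson processes. Let $Q_s$ be the expression inside the absolute value. There are at most $(2R+1)m$ control pivots at a vertex, and $e^t-1\le t+t^2$ for $|t|\le1$. Hence, for $|\theta|\le1/\Lambda$, the process
$$\exp\big(\theta Q_s-\theta^2\Lambda^2(2R+1)ms\big)$$
is a supermartingale. Apply the maximal inequality with $\theta=\pm\gamma/(2\Lambda^2(2R+1)T)$. ∎

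LEMMA **5.2** *Fix a block $j$. The probability that, during $[0,T]$, the walk visits no ready vertex and the front spends less than one unit of time outside block $j$ is at most $2e^{-\kappa m}$.*

**Proof** Let $\varphi_k$ be the front of the active short chain $k$, and put
$$V=60\sum_{k\in C\setminus K_j}(R-\varphi_k)+|K_j\setminus C|+\mu m .$$
Then $0\le V\le(\Lambda+2)m$, and a pivot changes $V$ by at most $\Lambda$. So $DV\le\Lambda(2R+1)m$ everywhere.

Suppose that the front is in block $j$. The chains outside $K_j$ have negative inputs, so the first term of $V$ has drift at most $-60am$. If $a\le\frac1{20}$, Lemma 4.3 shows that the other two terms have total drift at most $-(d+\mu)m$. If $a>\frac1{20}$, their total drift is at most $2m$, because each chain has at most one pivot that makes it inactive. In that case $DV\le-m$. Consequently $DV\le-\gamma m$ at every vertex that is not ready and has its front in block $j$.

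If the event in the statement and the estimate of Lemma 5.1 both held, we would have
$$V(X_T)/m\le\Lambda+2+\Lambda(2R+1)-\gamma(T-1)+\gamma<0,$$
which is impossible. ∎

The next lemma describes what happens when the front leaves a block from a ready vertex.

LEMMA **5.3** *Suppose that initially $|C\setminus K_j|+|K_j\setminus C|+\mu m\le\gamma m$ and the front lies in a block later than $j$. Conditionally on the advance clock, with probability at least $1-6e^{-\kappa m}$, the walk spends at least $\frac1{80}$ units of time at reset vertices during $[0,1]$.*

**Proof** Assume that the estimate of Lemma 5.1 holds for the three functions $|C|$, $|K_j\setminus C|$ and $\mu m$. On every subinterval of $[0,1]$, the change in each of them is then within $2\gamma m$ of the integral of its drift. At every vertex the drift of $|C|$ is at least $-2m$, and the other two drifts are at most $m$.

During $[0,\gamma]$ we therefore have $\mu\le3\gamma$ and $|K_j\setminus C|\le3\gamma m$. In particular, $g\le0.036$. By Lemma 4.2 no reset vertex is visited in this interval, so the current block $j'$ of the front always satisfies $j'>j$. The same lemma gives $x_k>0$ for all $k\in K_{j'}$. Each of the $dm$ inactive chains in $K_{j'}$ has $R$ pivots that make it active. Thus the drift of $|C|$ is at least $(Rd-2)m$.

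Suppose that $c<1.4$ throughout $[0,\gamma]$. Then $|C\setminus K_j|\le(0.4+3\gamma)m$. Since $|K_{j'}\setminus K_j|=m/2$, it follows that $d\ge0.1-3\gamma>0.09$. At time $\gamma$ this gives
$$c\ge1-2\gamma+(0.09R-2)\gamma>1.8,$$
a contradiction. Hence $c\ge1.4$ at some time $s_0\le\gamma$.

Throughout $[s_0,s_0+\frac1{40}]$ we now have $c\ge1.4-0.05-2\gamma>1.3$. Wherever the front may be, $a\ge c-1>0.3$, so $y>0$. On this interval $\mu$ is therefore nondecreasing, and $\mu m$ has drift $(1-\mu)m$. Because $0.99/80-2\gamma>0.01$, we have $\mu\ge0.01$ from time $s_0+\frac1{80}$ to time $s_0+\frac1{40}$. During that period $g(c-\frac65)>12\cdot0.1>1$, so the walk is at reset vertices. ∎

Let $\alpha$ be the first time at which the walk is at a ready vertex, and put
$$\lambda=e^{-4T}b .$$
Then $\lambda=\Theta(n/\ln^2n)$. By the choice of $b$,
$$\lambda^b\le b^b\le e^{\kappa m/10},\qquad 21e^{\lambda}\le\lambda^b. \tag{4}$$

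LEMMA **5.4** *The time $\alpha$ is almost surely finite, and*
$$\mathbb E\,\lambda^{\max_{s\le\alpha}N_s}\le3\lambda^{N_0+2b}.$$

**Proof** Divide time into *windows* of length $T$.

We first bound $\alpha$. With probability $e^{-JT}$ the advance clock is silent during the first $J$ windows. The front then never increases, so it changes block at most $J-1$ times, and it stays in a single block during one of these windows. Applying Lemma 5.2 to each window and each block gives
$$\mathbb P(\alpha\le JT)\ge e^{-JT}-2J^2e^{-\kappa m}\ge\tfrac12e^{-JT}.$$
By the Markov property, $\alpha$ is almost surely finite. Since $J=O(\ln^2 n)$ and $b=\Theta(n/\ln^2n)$, we also get
$$\mathbb P(\alpha>2^bT)\le\big(1-\tfrac12e^{-JT}\big)^{\lfloor2^b/J\rfloor}\le b^{-b}. \tag{5}$$

Next suppose that $N_0=jb$, and let $\rho$ be the first time at which $N=(j+1)b$. We claim that
$$\mathbb P(\rho\le\alpha)\le\tfrac12\lambda^{-b}. \tag{6}$$
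Put $Y=\max(N-jb,0)$. This quantity increases at rate at most one. When $\varphi<jb$, at least $Y$ off coordinates lie beyond the front, so $Y$ decreases at rate at least $Y$. Let $G_i$ be the event that $\varphi<jb$ for at least one unit of time in the $i$th window.

Let $A_s$ be the minimum of $1$ and the time spent in $\{\varphi<jb\}$ during $[0,s]$. For $\theta>0$ put $\theta_s=\theta e^{A_s-1}$. From any starting vertex, the process
$$(1+\theta_s)^{Y_s}e^{-\theta s}$$
is a supermartingale. Indeed, upward jumps of $Y$ contribute relative growth at rate at most $\theta_s\le\theta$. While $A_s$ increases, the change in $\theta_s$ contributes relative growth at rate $Y_s\theta_s/(1+\theta_s)$, and the downward jumps cancel at least this much. Since $\theta_0=\theta/e$, and $\theta_T=\theta$ on $G_1$, we obtain
$$\mathbb E\big[(1+\theta)^{Y_T}\mathbf 1_{G_1}\big]\le e^{\theta T}(1+\theta/e)^{Y_0}.$$
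Apply this to windows $i,i-1,\dots,1$ with $\theta=b,b/e,b/e^2,\dots$. As $Y_0=0$, the result is
$$\mathbb E\big[(1+b)^{Y_{iT}}\mathbf 1_{G_1\cap\dots\cap G_i}\big]\le e^{2bT}\qquad(i\ge0).$$
The number $U$ of rings of the advance clock in window $i+1$ is independent of the earlier windows, and $\mathbb E(1+b)^U=e^{bT}$. If $\rho$ lies in that window, then $Y_{iT}+U\ge b$. Markov's inequality gives
$$\mathbb P\big(G_1\cap\dots\cap G_i\cap\{iT<\rho\le(i+1)T\}\big)\le e^{3bT}b^{-b}. \tag{7}$$

Suppose that $iT<\rho\le\alpha$. During the first $i$ windows no ready vertex is visited, and $\varphi\le N<(j+1)b$. So in each of these windows, either the corresponding event $G_h$ occurs or the exceptional event of Lemma 5.2 for block $j$ occurs. Summing over the first $2^b$ windows and using (4), (5) and (7), we get
$$\mathbb P(\rho\le\alpha)\le b^{-b}+2^b\big(2e^{-\kappa m}+e^{3bT}b^{-b}\big)\le\tfrac12e^{4bT}b^{-b}.$$
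This is (6).

Finally, let $N_0$ be arbitrary. To rise by $(k+1)b$ by time $\alpha$, the quantity $N$ must reach $k+1$ consecutive multiples of $b$ in turn. By (6) and the strong Markov property, this has probability at most $(\frac12\lambda^{-b})^k$. Therefore
$$\mathbb E\,\lambda^{\max_{s\le\alpha}N_s-N_0}\le\lambda^b+\sum_{k\ge0}\lambda^{(k+2)b}\big(\tfrac12\lambda^{-b}\big)^k\le3\lambda^{2b}.\qquad∎$$

We now divide the walk into *rounds*. The first round begins at time $0$. If the front is in the last block at time $\alpha$, we *stop* the walk for good. Otherwise, let $\beta$ be the first time after $\alpha$ at which the front leaves its block, and end the round at time $\beta+1$. The next round begins there and is defined in the same way.

The time $\beta$ is almost surely finite. Until $\beta$ the walk is ready, by Lemma 4.3. If it waits long enough, coordinate $\ell-1$ is switched on, and from then on every ring of the advance clock moves the front forward. Note that each completed round contains at least one pivot, the one at time $\beta$.

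LEMMA **5.5** *Let $N^*$ be the maximum of $N$ during the first round, and let $N'$ be its final value. Interpret $\lambda^{N'}$ as $0$ if the walk is stopped. Then*
$$\mathbb E\,\lambda^{N^*}\le\lambda^{N_0+4b},\qquad\mathbb E\,\lambda^{N'}\le\tfrac12\lambda^{N_0}+\tfrac12\lambda^{m+b}.$$

**Proof** During $[\alpha,\beta]$ the front never moves back, and every increase of $N$ moves it forward. Hence $N\le N_\alpha+b$ on this interval. Let $U$ be the number of rings of the advance clock in $(\beta,\beta+1]$. It is independent of the walk up to time $\beta$, and $\mathbb E\lambda^U\le e^\lambda$. Lemma 5.4 and (4) now give
$$\mathbb E\,\lambda^{N^*}\le3e^\lambda\lambda^{N_0+3b}\le\lambda^{N_0+4b}.$$

For the second inequality, condition on the walk up to time $\beta$, assuming that it has not been stopped. By Lemma 4.3, the vertex $X_\beta$ satisfies the hypothesis of Lemma 5.3. Let $S$ be the set of times in $[\beta,\beta+1]$ spent at reset vertices, and let $|S|$ be its measure. We cover the possible outcomes by three events.

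(a) *$N<m$ at some time in $[\beta,\beta+1]$.* Then $N'\le m+U$, so this event contributes at most $e^\lambda\lambda^m$ to the conditional expectation of $\lambda^{N'}$.

(b) *$|S|<\frac1{80}$.* We have $N'\le N_\beta+U$. Lemma 5.3 holds conditionally on the advance clock, so the contribution is at most $6e^{\lambda-\kappa m}\lambda^{N_\beta}$.

(c) *$N\ge m$ throughout $[\beta,\beta+1]$ and $|S|\ge\frac1{80}$.* At a reset vertex, $N$ decreases at rate $N$, and each decrease multiplies $\lambda^N$ by $1/\lambda\le\frac12$. Since $N$ always increases at rate at most one,
$$\lambda^{N_s}\exp\Big(-\lambda(s-\beta)+\frac12\int_{S\cap[\beta,s]}N_t\,dt\Big)$$
is a supermartingale on $[\beta,\beta+1]$. The contribution of this event is therefore at most $e^{\lambda-m/160}\lambda^{N_\beta}$.

Add the three contributions, using $\kappa<\frac1{160}$ and $N_\beta\le N_\alpha+b$. By Lemma 5.4,
$$\mathbb E\,\lambda^{N'}\le21e^{\lambda-\kappa m}\lambda^{N_0+3b}+e^\lambda\lambda^m.$$
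By (4), the first term is at most $e^{-3\kappa m/5}\lambda^{N_0}\le\frac12\lambda^{N_0}$, and the second is at most $\frac12\lambda^{m+b}$. ∎

THEOREM **5.6** *There are absolute constants $c_0,c_1>0$ such that, for every sufficiently large $n$, some nondegenerate LCP with an $n\times n$ P-matrix has the following properties.*

1. *Its data are integers of absolute value at most $n^5$.*
2. *From every vertex at Hamming distance at least $c_1n/\ln n$ from the sink, RANDOM-EDGE makes at least $(c_0n/\ln^2n)^n$ pivots with probability at least $1-e^{-n/4}$.*
3. *From a suitable neighbor of the sink, it makes at least this many pivots with probability $1-o(1)$.*

**Proof** Take the problem of Section 4 and multiply $M$ and $q$ by $40mn^4$. This leaves the P-cube unchanged and gives part 1.

Put $c_1=2R+2$. A vertex as in part 2 has at least $(2R+2)m$ on coordinates, so at least $m$ of them lie in the long chain. It therefore suffices to consider starting vertices with $N_0\le\ell-m$.

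Let $N^{(i)}$ be the value of $N$ after $i$ rounds, with $\lambda^{N^{(i)}}=0$ if the walk has been stopped. Lemma 5.5 and the strong Markov property give
$$\mathbb E\,\lambda^{N^{(i)}}\le2^{-i}\lambda^{N_0}+\lambda^{m+b}.$$
Let $H=\lceil\lambda^{\ell-2m}\rceil$. By the first inequality of Lemma 5.5, the probability that $N$ reaches $\ell-b$ during the first $H$ rounds is at most
$$\lambda^{b-\ell}\sum_{i<H}\lambda^{4b}\,\mathbb E\,\lambda^{N^{(i)}}\le\lambda^{5b-\ell}\big(2\lambda^{\ell-m}+H\lambda^{m+b}\big)\le4\lambda^{6b-m}.$$
This is at most $e^{-n/4}$, because $b=o(m)$, $m>n/(2\ln n)$ and $\ln\lambda=(1-o(1))\ln n$.

Suppose that $N$ stays below $\ell-b$ during these rounds. Then the front never enters the last block, so the walk is not stopped. Nor does $N$ reach $\ell-1$, so the walk agrees with RANDOM-EDGE. It makes at least $H$ pivots without reaching the sink. Since $\lambda\le n$ and $m\le n/\ln n$,
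$$H\ge\lambda^{n-(2R+3)m}\ge\big(e^{-(2R+3)}\lambda\big)^n\ge\left(\frac{c_0n}{\ln^2n}\right)^n$$
for a suitable constant $c_0>0$. This proves part 2.

For part 3, start with only coordinate $0$ of the long chain on. Use the same clocks, but allow the pivot that leaves $\Omega$. With probability $1-o(1)$ the advance clock is silent until time $s=(\ln n)^{-1/2}$. On this event the front stays at $0$, and every other coordinate of the long chain is switched on when its clock first rings. The number switched on by time $s$ is binomial with mean $(\ell-1)(1-e^{-s})\sim n/\sqrt{\ln n}$. It exceeds $m$ with probability $1-o(1)$, and the preceding argument then applies from time $s$. ∎

COROLLARY **5.7** *For all sufficiently large $n$,*
$$\tfrac12(c_0n/\ln^2n)^n\le W(n)<11\,(n-1)!.$$
*Hence $\ln W(n)=n\ln n-O(n\ln\ln n)$ and $W(n)=(n!)^{1-o(1)}$. The same bounds hold for the worst case over all unique sink orientations of the $n$-cube.*

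**Proof** Combine Theorem 5.6 with Proposition 3.2. ∎

Part 2 of Theorem 5.6 covers all but an exponentially small fraction of the starting vertices. The position of the sink at the origin is immaterial. Replacing $(M,q)$ by the P-matrix problem $(M^{-1},-M^{-1}q)$ exchanges $w$ and $z$ and complements every vertex. The same lower bound on the number of pivots then holds from the customary starting vertex $0$.

Our constants make the result purely asymptotic, and for dimensions met in practice Theorem 1.1 remains the useful bound. The two sides of Corollary 5.7 still differ by a factor $(\ln n)^{O(n)}$. One of the two logarithms in the lower bound comes from limiting the number of control coordinates to $O(n/\ln n)$, and the other from taking $b$ of order $m/\ln n$. We do not know whether $W(n)\ge n!/2^{O(n)}$.
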